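# Wavelet-Based ℓ1 Deconvolution Is P-Hard at Fixed Accuracy for the 9×9 Uniform Blur and for Blurs with Curved Zero Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— With an orthogonal wavelet basis and an ℓ1 penalty, denoising takes one thresholding step, whereas deconvolution relies on iterative algorithms that slow down under strong blur. This paper gives a worst-case obstruction to removing that gap. We fix the regularization parameter, a Haar or Daubechies transform with a fixed number of levels, and a finite blur kernel with rational taps and periodic boundary conditions. If the kernel is the 9×9 uniform one, or its frequency response vanishes along a curved arc, then computing the restored image to a certain fixed root-mean-square error is P-hard. This holds for bounded data, and it survives perturbations of size $N^{-\gamma}$ for any fixed $\gamma>0$, where $N$ is the number of pixels. Unless P = NC, therefore, no method reaches that accuracy on all data in polylogarithmically many parallelizable iterations, even with exact linear solves. For symmetric kernels with no straight segment of spectral zeros, we obtain a threshold. Iterative shrinkage converges at a size-independent rate if the response is strictly positive, and the problem is P-hard if the response changes sign. The hardness result also covers anisotropic total variation and undecimated wavelet analysis penalties.**

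## I. Introduction

The standard wavelet-based restoration criterion adds an ℓ1 penalty to a quadratic data term. Without blur, and with an orthogonal basis, the coefficients can be estimated independently. Figueiredo, Bioucas-Dias, and Nowak [1] identified the loss of this separability as a main source of difficulty in deconvolution, and compared several majorization-minimization (MM) algorithms for dealing with it. Iterative shrinkage-thresholding (IST) did best under mild blur. Under the 9×9 uniform blur it needed thousands of iterations, and was overtaken by iteratively reweighted shrinkage (IRS). Their paper ends with the goal of a method that performs well in both regimes.

Much faster algorithms have since been found. It is natural to ask how far this progress can go. The operators are highly structured, since one is diagonalized by the FFT and the other is a short filter bank. Could a better majorizer or preconditioner reduce deconvolution to a few rounds of filtering, linear solves, and shrinkage?

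We show that, for a large class of blurs, such a method would parallelize every polynomial-time computation. Throughout, the kernel is finite with rational taps, the boundary conditions are periodic, and the number of wavelet levels is fixed. All results concern worst-case data as the image size grows.

### A. Hardness for a Fixed Blur

We prove that ℓ1 deconvolution is P-hard when the observed image is the only input. The result covers the criterion of the first experiment in [1] (Haar wavelets and 9×9 uniform blur), and every blur whose frequency response vanishes on a curved arc. High precision plays no role:

a) the data are bounded and have $O(\log N)$ bits per pixel;

b) the required root-mean-square (RMS) accuracy is a constant;

c) the data may be perturbed arbitrarily, with RMS size up to $N^{-\gamma}$ for any fixed $\gamma>0$.

### B. A Threshold Between Mild and Strong Blur

For symmetric kernels whose response vanishes on no straight segment, which is the generic situation, the distinction between mild and strong blur becomes precise. If the response is strictly positive, IST needs a number of iterations independent of $N$. If it takes both signs, however slightly, the problem is P-hard.

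### C. Outline of the Paper

Section II formulates the problem and discusses related work. Section III states the main results. Sections IV–VI give the three stages of the reduction. Section VII lists what remains open. Proofs are collected in Appendix A.

## II. Problem Formulation

### A. The Restoration Criterion

Images are real functions on $(\mathbb Z/n\mathbb Z)^2$, with $N=n^2$ and $\|\mathbf x\|_{\rm rms}=\|\mathbf x\|_2/\sqrt N$. We write $e(u)=\exp(2\pi iu)$ and $\mathbb T=\mathbb R/\mathbb Z$. A finite filter $h$ has response $\hat h(\omega)=\sum_p h_p\,e(-\omega\cdot p)$.

The matrix $\mathbf H$ is periodic convolution with a fixed kernel $h$ having finitely many taps, all rational. We assume $\hat h(0)\ne0$ and $|\hat h|\le1$. For a fixed rational $\lambda>0$, the objective is

$$L_{\mathbf y}(\mathbf x)=\tfrac12\|\mathbf y-\mathbf H\mathbf x\|_2^2+\lambda\sum_i|\langle \mathbf w_i,\mathbf x\rangle|. \tag{1}$$

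It is convex, piecewise quadratic, and nonnegative, so it attains its minimum. If the atoms $\mathbf w_i$ are the columns of an orthogonal matrix $\mathbf W$, the substitution $\mathbf x=\mathbf W\boldsymbol\theta$ gives the ℓ1 criterion of [1].

*Definition 1:* The penalty is *admissible* if the following conditions hold.

- The atoms are the translates by $q\mathbb Z^2$, with $q$ a power of two, of finitely many nonzero finite filters with real algebraic taps.
- No two atoms are parallel.
- One filter, denoted $\psi$, satisfies $\hat\psi(\omega)\neq0$ whenever neither coordinate of $\omega$ is an integer.

Haar and Daubechies transforms with a fixed number of levels are admissible, whether decimated or not. One takes for $\psi$ the finest diagonal wavelet, because the high-pass response vanishes only at zero frequency [2]. Anisotropic total variation is admissible, with $\psi$ a first difference.

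### B. Severe Blurs

*Definition 2:* The blur is *severe* if one of the following holds:

a) $\hat h$ vanishes on a real-analytic arc that is not a straight segment;

b) $\hat h(\omega)=f(\omega_1)f(\omega_2)$, where $f$ is the response of a one-dimensional filter with rational taps and has an irrational real zero;

c) $h$ is the 9×9 uniform kernel.

### C. Parallel Complexity

The class NC consists of the problems solved by uniform Boolean circuits of polynomial size and polylogarithmic depth [3]. It is contained in P, and the inclusion is widely believed to be strict. We call a task *P-hard* if every language in P can be decided by NC preprocessing, one call to an arbitrary solver for the task, and NC postprocessing.

With polynomially many bits of precision, FFTs, wavelet transforms, and soft thresholding are in NC. So is the solution of a linear system [4]. An iteration of IST or IRS is therefore an NC computation, even when the reweighted system is solved in full.

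### D. Related Problems and Approaches

IST converges to a minimizer [5], and does so linearly under suitable hypotheses, with instance-dependent constants [6]. Its accelerated version reduces the objective gap as $O(1/t^2)$ [7]. Other accelerations use subband preconditioning [8], FFT-based splitting [9], multilevel solvers [10], and learned unrolling [11]. Lower bounds for first-order oracles do not address methods that exploit $\mathbf H$ through global operations.

Linear programming is P-hard [12], even approximately [13]. Kalai, Raz, and Regev [14] used proof systems to obtain hardness of approximation for a fixed family of polytopes. Průša and Werner [15] showed that a standard relaxation in computer vision is as hard as general linear programming. These are the closest precedents that we know.

For sparse regression, NP-hardness with nonconvex ℓp penalties [16] and exponentially long lasso paths [17] are obtained by designing the matrix. In (1), the filters are prescribed, and only $\mathbf y$ can be chosen. To our knowledge, P-hardness has not been established in this setting.

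Two ideas are borrowed. The error-tolerant P-hard problem comes from the interactive proofs of Goldwasser, Kalai, and Rothblum [18], read as games against chance in the manner of Condon [19]. The averaging in Section V uses the Bochner–Fejér kernel of almost periodic function theory [20].

## III. Main Results

*Theorem 1:* Fix a severe blur, an admissible penalty, and a rational $\lambda>0$. There are constants $B,\varepsilon_0>0$ such that, for every fixed $\gamma\in(0,1)$, both of the following tasks are P-hard:

- **(T1)** given $\mathbf y$, output an image within RMS distance $\varepsilon_0$ of some minimizer of $L_{\mathbf y}$;
- **(T2)** given $\mathbf y$, output an image $\mathbf x$ with $L_{\mathbf y}(\mathbf x)\le\min L_{\mathbf y}+N^{1-\gamma}$.

In the instances used, $n$ is a power of two, and $\mathbf y$ is a blurred image $\mathbf H\mathbf x^\natural$, with $\|\mathbf x^\natural\|_\infty\le B$, rounded to multiples of $1/N$. The reduction remains correct if any perturbation of RMS size at most $N^{-\gamma}$ is added to $\mathbf y$ before the task is solved.

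*Corollary 1:* Under the same hypotheses, consider an algorithm with a state of polynomially many bits, whose initialization, iteration, and output maps are in NC. If it solves (T1) or (T2) on all these instances in $(\log N)^{O(1)}$ iterations, then P = NC. If the maps are nonuniform circuits of polynomial size and polylogarithmic depth, the conclusion is P ⊆ NC/poly.

The first statement covers the MM schemes of [1], and any combination of them with Fourier preconditioning or Newton steps. The second covers trained networks of polynomial size and precision and polylogarithmic depth, built from linear maps and shrinkage.

*Corollary 2:* Let the penalty come from an admissible orthogonal basis. Let $h_p=h_{-p}$ and $\hat h(0)>0$, and suppose that the real function $\hat h$ vanishes on no straight segment.

a) If $\min\hat h>0$, IST started at zero reaches RMS error $\varepsilon$ on uniformly bounded data in $O(\log(1/\varepsilon))$ iterations, independently of $N$.

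b) If $\min\hat h<0$, Theorem 1 applies.

Part a) is the classical contraction estimate. The condition on segments is generic. Indeed, for a square kernel with nonzero corner taps, a segment of zeros must be parallel to an axis, since otherwise one corner contributes an exponential that nothing cancels. All rows, or all columns, must then share a root when read as polynomials.

As an example, take the five-point kernel with central tap $1-4b$ and four neighboring taps equal to a rational $b$. Its smallest response is $1-8b$. The contraction estimate applies for $0\le b<1/8$. For $1/8<b<1/4$, the zeros form a closed curve around $(\frac12,\frac12)$, and the problem is P-hard.

From now on, the hypotheses of Theorem 1 are in force. The letters $c,C$ denote positive constants that depend only on the blur, the penalty, and $\lambda$.

## IV. One-Sided Constraints via the Penalty

After a linear term is subtracted, the absolute value vanishes on a half-line. We use this to impose inequalities on selected coefficients.

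Fix a power of two $q_1\ge q$ that exceeds four times the side of a square containing the supports of $h$ and of all the filters. Put $q_2=q_1^2$, and let $n$ be a multiple of $2q_2$. Define

$$\Lambda=q_1\mathbb Z\times q_2\mathbb Z,\qquad \mathcal A=\{a\in\mathbb T^2:\ q_1a_1\equiv q_2a_2\equiv\tfrac12 \pmod 1\}.$$

The finite set $\mathcal A=-\mathcal A$ is a coset of $\Lambda^\perp=\{\omega:\omega\cdot\Lambda\subset\mathbb Z\}$. For $p\in\Lambda$, the sign $s(p)=e(a\cdot p)$ is the same for all $a\in\mathcal A$.

We call the atoms $\psi(\cdot-p)$, $p\in\Lambda$, *sensors*. Their readings are

$$(S\mathbf v)(p)=s(p)\,\langle\psi(\cdot-p),\mathbf v\rangle .$$

Sums and averages over sensors run over $\Lambda$ modulo $n$. Write $v_p=\sum_\omega\tilde v(\omega)e(\omega\cdot p)$, with $\omega$ on the grid $n^{-1}\mathbb Z^2/\mathbb Z^2$. For every grid frequency $\omega$, orthogonality of characters gives

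$$\operatorname{avg}_p\,(S\mathbf v)(p)\,e(-\omega\cdot p)=\sum_{a\in\mathcal A}\hat\psi(-\omega-a)\,\tilde v(\omega+a). \tag{2}$$

*Proposition 1:* The response $\hat h$ has no zero on $\mathcal A$. Moreover, for every $B_0$ there is $B$ with the following property. Given sensor thresholds $b(p)\in[-B_0,B_0]$, there are explicit images $\mathbf x^\circ,\mathbf x^\natural$, bounded by $B$, such that for $\mathbf y=\mathbf H\mathbf x^\natural$,

$$L_{\mathbf y}(\mathbf x^\circ+\mathbf v)=\text{const}+\tfrac12\|\mathbf H\mathbf v\|_2^2+\Pi(\mathbf v), \tag{3}$$

$$\Pi(\mathbf v)\ge2\lambda\sum_p\big(b(p)-(S\mathbf v)(p)\big)_+ . \tag{4}$$

Equality holds in (4) when $\|\mathbf v\|_\infty\le B_0$.

Minimizing (1) thus amounts to looking for an image $\mathbf v$ that the blur nearly annihilates and whose readings lie above the thresholds.

## V. Transmission of Variables via the Blur

A wave whose frequency lies on a curve of zeros is invisible to $\mathbf H$. Adding nearby frequencies along the tangent gives it an amplitude profile, so that it becomes a family of parallel beams. Each beam carries its amplitude across the image. We use two such families, crossing each other, with carriers $\xi,\xi'$ and tangential increments $\alpha,\alpha'$.

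The difficulty is that other invisible waves might satisfy the thresholds in unintended ways. We avoid this by controlling all low-order combinations

$$\omega_\kappa=k\alpha+k'\alpha'+l\xi+l'\xi',\qquad \kappa=(k,k',l,l')\in\mathbb Z^4 .$$

Only the combinations in the following set are allowed to be nearly invisible:

$$\mathcal K=\{k'=l'=0,\ l\equiv\pm1 \ (\mathrm{mod}\ 6)\}\ \cup\ \{k=l=0,\ l'\equiv\pm1\ (\mathrm{mod}\ 6)\}.$$

*Proposition 2:* There are constants $K\ge3$ and $M_0$ such that, for all integers $M\ge M_0$ and all $n\ge M^{3K}$ divisible by $2q_2$, there are grid frequencies $\alpha,\alpha',\xi,\xi'$ with $|\alpha|,|\alpha'|\le M^{-2}$ and the following properties.

i) $|\hat h(\omega_\kappa+a)|\ge M^{-K}$ for all $a\in\mathcal A$ and all $\kappa\notin\mathcal K$ with $\|\kappa\|_\infty\le3M$.

ii) For some $a\in\mathcal A$, we have $|\hat\psi(\xi+a)|\ge c$ and $|\hat h(\xi+k\alpha+a)|\le M^{-K-5}$ for all $|k|\le M$. The same holds for $\xi',\alpha'$ and some $a'\in\mathcal A$.

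Such frequencies can be found in NC, with size measured by $N$.

Each sensor now has two position coordinates and two phases:

$$\Phi(p)=(\alpha\cdot p,\ \alpha'\cdot p,\ \xi\cdot p,\ \xi'\cdot p)\in\mathbb T^4 .$$

We write points of $\mathbb T^4$ as $\zeta=(u,u',\phi,\phi')$. The Fejér kernel

$$\mathcal F(\zeta)=\sum_\kappa\prod_{j=1}^4(1-|\kappa_j|/M)_+\;e(\kappa\cdot\zeta)$$

has integral one and satisfies $0\le\mathcal F\le M^4$. We transfer the readings to $\mathbb T^4$ by

$$(\mathcal T\mathbf v)(\zeta)=\operatorname{avg}_p\,(S\mathbf v)(p)\,\mathcal F(\zeta-\Phi(p)).$$

*Definition 3:* A *beam field* is a function $F(\zeta)=A(u,\phi)+A'(u',\phi')$, where $A,A'$ are real trigonometric polynomials whose harmonics in the phase variable are all congruent to $\pm1$ modulo 6.

Both $A$ and $A'$ have zero mean in the phase, and both satisfy

$$A(u,\phi+\tfrac12)=-A(u,\phi),\qquad A(u,0)+A(u,\tfrac13)+A(u,\tfrac23)=0. \tag{5}$$

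*Proposition 3:* Let $\bar b:\mathbb T^4\to\mathbb R$ and $P,P':\mathbb T\to\mathbb C$ be bounded by 5 and $\ell$-Lipschitz, where $1\le\ell\le\sqrt M$. Suppose that

$$\bar b(\zeta)\le\operatorname{Re}\big[P(u)e(\phi)+P'(u')e(\phi')\big]\quad\text{for all }\zeta. \tag{6}$$

Construct $\mathbf y$ by Proposition 1 with $b(p)=\bar b(\Phi(p))-C_0\ell M^{-1/2}$, for suitable constants $C_0,B_0$. Put $\delta=M^{-K-5}$. If

$$\|\mathbf y'-\mathbf y\|_{\rm rms}\le\delta,\qquad L_{\mathbf y'}(\mathbf x^\circ+\mathbf v)\le\min L_{\mathbf y'}+\delta^2N,$$

then there is a beam field $F$ with

$$\|\mathcal T\mathbf v-F\|_\infty\le C/M,\qquad F\ge\bar b-C\ell M^{-1/2}.$$

The data depend on $\bar b$ but not on $P,P'$. The reduction never has to compute the latter.

## VI. Encoding Computations

A *three-term system* of size $m$ has $m$ real unknowns and $m$ inequalities

$$\sum_{r=0}^2\epsilon_{ir}\,z_{j(i,r)}\ge c_i,\qquad \epsilon_{ir}=\pm1,\quad |c_i|\le3. \tag{7}$$

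An unknown may occur more than once in an inequality. We assign inequalities to the beams of one family, and unknowns to those of the other.

Put $u_j=\frac12+\frac{j-1}{2m}$. Let $\rho_1,\dots,\rho_m$ be the piecewise linear partition of unity on $\mathbb T$ with nodes $0,u_1,\dots,u_m$, such that $\rho_j(u_j)=1$ and $\rho_1=1$ on $[0,\frac12]$. Let $\chi(\phi)=(1+2\cos2\pi\phi)/3$, so that $\chi(0)=1$ and $\chi(\pm\frac13)=0$. Define

$$F_{\mathbf z}(\zeta)=\sum_i\rho_i(u)\Big[\frac{c_i}3-\sum_r\epsilon_{ir}z_{j(i,r)}\,\chi\big(\phi-\tfrac r3\big)\Big]+\sum_j\rho_j(u')\,z_j\cos2\pi\phi', \tag{8}$$

$$\bar b(\zeta)=\min_{\mathbf z\in[-1,1]^m}F_{\mathbf z}(\zeta). \tag{9}$$

Since (8) is affine in $\mathbf z$, the minimum is its constant term minus the sum of the absolute values of its coefficients.

The unknown $z_1$ will be the output. It is read on the set

$$\mathcal B=\{\zeta:\ 0\le u'\le\tfrac12,\ |\phi'|\le\tfrac1{50}\}.$$

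The measure of $\mathcal B$ is $1/50$ for every $m$, which is why a fixed RMS accuracy suffices.

*Proposition 4:* If (7) has a solution in $[-1,1]^m$, then $\bar b$ satisfies (6) for some $P,P'$, with all three functions bounded by 5 and $Cm$-Lipschitz. Moreover, let $F=A+A'$ be a beam field with $F\ge\bar b-\eta$.

a) The numbers $z_j=A'(u_j,0)$ satisfy each inequality of (7) up to an error $3\eta$.

b) If $z_1$ is replaced by the mean of $F$ over $\mathcal B$, this error bound increases by at most $0.01$ per occurrence of $z_1$.

It remains to find P-hard systems that tolerate inverse-polynomial errors. The usual encoding of Boolean gates by inequalities is unsuitable, because errors can double at every gate. Maxima and averages do not amplify errors.

*Proposition 5:* For each language $\mathcal L$ in P, there is an NC map from strings $X$ to three-term systems that have a solution in $[-1,1]^m$ and the following properties. The unknown $z_1$ occurs at most once in each inequality. Suppose that a real vector satisfies the inequalities containing $z_1$ up to $0.01+\eta$, and the others up to $\eta$. Then

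$$z_1\ge0.99-4m\eta\ \text{ if }X\in\mathcal L,\qquad z_1\le0.51+4m\eta\ \text{ if }X\notin\mathcal L.$$

## VII. Concluding Remarks

For the blurs of Definition 2, the waves removed by the blur can transmit variables, and the corners of the ℓ1 penalty can impose inequalities between them. This is enough to encode any polynomial-time computation. Unless P = NC, no parallelizable choice of majorizer makes these problems solvable in polylogarithmically many iterations on all data.

The result is asymptotic and worst-case. The polynomials in the reduction are large, and we have not optimized $\varepsilon_0/B$. Nothing is claimed for natural images, or for a noise level that stays fixed as $N$ grows.

Several cases are not covered. They include responses with only isolated zeros, and straight zero sets outside Definition 2. In particular, the binomial kernel of the second experiment in [1] has $\min\hat h=0$ and is left open. So are isotropic total variation, redundant dictionaries in synthesis form, and transforms whose depth grows with $N$.

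## Appendix A: Proofs

### A.1. Proof of Proposition 1

*Proof:* For $a\in\mathcal A$, the number $\zeta_j=e(-a_j)$ is a primitive root of unity of order $2q_j$. Hence

$$[\mathbb Q(\zeta_1):\mathbb Q]=q_1,\qquad[\mathbb Q(\zeta_2):\mathbb Q(\zeta_1)]=q_2/q_1=q_1 .$$

The products $\zeta_1^j\zeta_2^k$, $0\le j,k<q_1$, are therefore linearly independent over $\mathbb Q$. The taps of $h$ are rational and fit in a $q_1\times q_1$ square, so $\hat h(a)\ne0$.

Call an image *antiperiodic* if translation by each $p\in\Lambda$ multiplies it by $s(p)$. These are the images with spectrum in $\mathcal A$. They form a finite-dimensional space, independent of $n$, on which $\mathbf H^T\mathbf H$ is invertible.

Every atom defines a nonzero functional on this space. The supports have side less than $q_1/4$, so this functional is proportional to that of $\psi$ only if the atom is parallel to a sensor, and hence is a sensor. There are finitely many atoms modulo $\Lambda$. We can thus fix an antiperiodic $\bar{\mathbf x}$, with algebraic entries, that is orthogonal to the sensors and to no other atom.

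Set $s_i=s(p)$ for the sensor at $p$, and $s_i=\operatorname{sign}\langle\mathbf w_i,\bar{\mathbf x}\rangle$ for the other atoms. The image $\mathbf d=\sum_is_i\mathbf w_i$ is antiperiodic. Let $\mathbf r$ be the antiperiodic solution of $\mathbf H^T\mathbf H\mathbf r=\mathbf d$. For a large integer $T$, put

$$\mathbf x^\circ=T\bar{\mathbf x}-\sum_p s(p)\,b(p)\,\frac{\psi(\cdot-p)}{\|\psi\|_2^2},\qquad \mathbf x^\natural=\mathbf x^\circ+\lambda\mathbf r. \tag{10}$$

At $\mathbf x=\mathbf x^\circ+\mathbf v$, the data term equals $\text{const}+\frac12\|\mathbf H\mathbf v\|_2^2-\lambda\langle\mathbf d,\mathbf x\rangle$. This gives (3), with

$$\Pi(\mathbf v)=\lambda\sum_i\big(|\langle\mathbf w_i,\mathbf x\rangle|-s_i\langle\mathbf w_i,\mathbf x\rangle\big)=2\lambda\sum_i\big(-s_i\langle\mathbf w_i,\mathbf x\rangle\big)_+ .$$

The sensors have disjoint supports, so $s_i\langle\mathbf w_i,\mathbf x\rangle=(S\mathbf v)(p)-b(p)$ for the sensor at $p$. This proves (4).

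If $\|\mathbf v\|_\infty\le B_0$, every other atom has $s_i\langle\mathbf w_i,\mathbf x\rangle\ge cT-CB_0$. Choosing $T$ to make this nonnegative gives equality in (4). The images (10) are bounded independently of $n$. ■

### A.2. Proof of Proposition 2

*Proof:* Let $G(\omega)=\prod_{a\in\mathcal A}\hat h(\omega+a)$. This trigonometric polynomial satisfies

$$G(0)\ne0,\qquad|G(-\omega)|=|G(\omega)|,\qquad|\hat h(\omega+a)|\ge|G(\omega)|.$$

Put $\tau=M^{-D}$, where $D\le K$ is a large constant integer. We choose the four frequencies in $\mathbb R^2$ and then round them to the grid. Rounding moves each relevant $\omega_\kappa$ by $O(M/n)$, which is $O(M\tau^2)$.

**Curved zero sets.**

*Step 1: dilates of the arc.* Write $G(\omega)=\sum_pG_p\,e(p\cdot\omega)$, with $R$ nonzero terms. It vanishes on a translate $\Gamma(t)$, $t\in I$, of the given arc. Shrink the compact interval $I$ so that the curvature never vanishes and the $R$ numbers $p\cdot\Gamma'(t)$ are distinct throughout $I$.

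For an integer $l\neq0$ and any $\omega_0$, let $E(u)=G(l\Gamma(u/l)+\omega_0)$ on $lI$. For $j\le R$,

$$E^{(j)}(u)=\sum_pG_p\,e\big(p\cdot(l\Gamma(u/l)+\omega_0)\big)\big(2\pi i\,p\cdot\Gamma'(u/l)\big)^j+O(1/|l|).$$

The Vandermonde matrix in this formula has a uniformly bounded inverse. So there is $l_0\ge2$ such that $\max_{j<R}|E^{(j)}(u)|\ge c$ for all $u$ whenever $|l|\ge l_0$.

The derivatives up to order $R$ are bounded. Hence $lI$ splits into $O(|l|)$ intervals of bounded length, on each of which the real or imaginary part of one fixed $E^{(j)}$, $j<R$, has modulus at least $c/4$.

We use the standard sublevel estimate [21]: if a real function has $j$-th derivative of modulus at least one on an interval, with $j\ge1$, then its modulus is at most $\eta$ on a set of measure at most $C_j\eta^{1/j}$. The case $j=0$ is immediate. Summing over the intervals and rescaling gives

$$\big|\{t\in I:\ |G(l\Gamma(t)+\omega_0)|\le\eta\}\big|\le C\eta^{1/R}\qquad(|l|\ge l_0,\ 0<\eta\le1). \tag{11}$$

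In particular, there is a largest positive integer $l_*$ with $G(l_*\Gamma)\equiv0$. Replace $\Gamma$ by $l_*\Gamma$. Then (11) still holds, $G(\Gamma)\equiv0$, and $G(l\Gamma)\not\equiv0$ for all $|l|\ne1$.

*Step 2: order of vanishing.* Let $d(\omega)$ be the signed distance to $\Gamma$. For each $a\in\mathcal A$, expand $\hat h(\omega+a)$ in powers of $d$, with coefficients analytic in $t$. Let $\mu_a$ be the order of the first coefficient that is not identically zero. The maximum $\mu=\max_a\mu_a$ is at least one; let $a_*$ attain it.

Shrink $I$ so that the leading coefficients and $\hat\psi(\Gamma+a_*)$ have no zeros. This is possible for $\hat\psi$ because a curved arc meets the lines $\omega_j\in\mathbb Z$ in finitely many points. Near $\Gamma$, we then have

$$|\hat h(\omega+a)|\ge c|d(\omega)|^\mu\ \ \text{for all }a,\qquad|\hat h(\omega+a_*)|\le C|d(\omega)|^\mu. \tag{12}$$

*Step 3: the carriers.* Call $(l,l')$ *ordinary* if it is not $(\pm1,0)$ or $(0,\pm1)$. For an ordinary pair, the analytic function $G(l\Gamma(t)+l'\Gamma(t'))$ is not identically zero. If $ll'=0$, this follows from Step 1. Otherwise, its argument covers an open set, since $\Gamma$ has nonparallel tangents.

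Fix a closed rectangle in the interior of $I\times I$ on which $\Gamma'(t)$ and $\Gamma'(t')$ are never parallel, and on which the finitely many ordinary functions with $|l|,|l'|<l_0$ have no zeros. Apply (11) and Fubini's theorem to the remaining $O(M^2)$ pairs with $|l|,|l'|\le3M$. A union bound gives a point $(t,t')$ of the rectangle such that

$$|G(l\Gamma(t)+l'\Gamma(t'))|\ge cM^{-2R} \tag{13}$$

for all ordinary pairs in this range. Take

$$\xi=\Gamma(t),\quad\xi'=\Gamma(t'),\quad\alpha=\tau\Gamma'(t),\quad\alpha'=\tau\Gamma'(t'),$$

with $D=2R+9$ and $K=D\mu+1$.

For ordinary $(l,l')$, the point $\omega_\kappa$ is within $O(M\tau)$ of the argument in (13), and i) follows. For $(l,l')=(1,0)$, Taylor's formula gives

$$d(\omega_\kappa)=k'\tau\,\nabla d(\Gamma(t))\cdot\Gamma'(t')+O(M^2\tau^2),$$

where the scalar product is bounded away from zero.

If $k'\ne0$, then (12) gives $|\hat h(\omega_\kappa+a)|\ge c\tau^\mu\ge2M^{-K}$. If $k'=0$, it gives $|\hat h(\omega_\kappa+a_*)|\le C(M\tau)^{2\mu}\le\frac12M^{-K-5}$. The other three nonordinary pairs follow by symmetry. This proves i) and ii).

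**Separable blurs.**

In cases b) and c) of Definition 2, $\hat h(\omega)=f(\omega_1)f(\omega_2)$, and so $G(\omega)=G_1(\omega_1)G_2(\omega_2)$. We claim that each $G_j$ has a zero $\beta_j$ such that, for all integers $l$,

$$G_j(l\beta_j)=0\ \Rightarrow\ l\equiv\pm1\ (\mathrm{mod}\ 6),\qquad G_j(l\beta_j)\ne0\ \Rightarrow\ |G_j(l\beta_j)|\ge c(1+|l|)^{-C}. \tag{14}$$

For the uniform blur, the zeros of $f$ form $\frac19\mathbb Z\setminus\mathbb Z$. Take $\beta_j=\frac13+\frac1{2q_j}$. Then $G_j(l\beta_j)=0$ exactly when $\frac l3+\frac{l+o}{2q_j}$ is a zero of $f$ for some odd $o$. The second summand must then be an integer. So this happens exactly when $l$ is odd and not divisible by 3. Only finitely many values $G_j(l\beta_j)$ occur, which proves (14).

In case b), $G_j$ has an irrational zero. Its multiples are distinct modulo one, so it has a largest positive multiple $\beta_j$ that is also a zero. Then $G_j(l\beta_j)=0$ only for $l=\pm1$.

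The roots of $G_j$, as a Laurent polynomial in $e(\omega_j)$, are algebraic. Baker's theorem [22] implies that, for fixed algebraic $\zeta,\zeta'$ with $|\zeta|=1$, the number $|\zeta^l-\zeta'|$ is either zero or at least $c(1+|l|)^{-C}$. Factoring $G_j$ gives (14).

Choose $a,a'\in\mathcal A$ with $f(\beta_1+a_1)=f(\beta_2+a_2')=0$. Neither argument is an integer, because $f(0)\ne0$. Take

$$\xi=(\beta_1,t),\quad\xi'=(t',\beta_2),\quad\alpha=(0,\tau),\quad\alpha'=(\tau,0),$$

with $t,t'$ in fixed intervals on which $|\hat\psi(\xi+a)|$ and $|\hat\psi(\xi'+a')|$ are bounded below. Before rounding,

$$\omega_\kappa=(l\beta_1+l't'+k'\tau,\ \ lt+l'\beta_2+k\tau).$$

Let $R$ bound the orders of the zeros of $G_1,G_2$. The set $\{|G_j|\le\eta\}\subset\mathbb T$ has measure $O(\eta^{1/R})$, and multiplication by a nonzero integer preserves measure on $\mathbb T$. By a union bound, we can choose $t,t'$ so that, for all $|l|,|l'|\le 3M$,

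$$|G_1(l\beta_1+l't')|\ge cM^{-2R}\ \ (l'\ne0),\qquad|G_2(lt+l'\beta_2)|\ge cM^{-2R}\ \ (l\ne0).$$

Let $\kappa\notin\mathcal K$, and take $D$ large. These bounds and (14) show that the first factor of $G(\omega_\kappa)$ has modulus at least $M^{-C}$, unless $l'=0$ and $G_1(l\beta_1)=0$. In that case $l\equiv\pm1$ modulo 6, so $k'\neq0$. The argument then lies at distance between $\tau/2$ and $4M\tau$ from that zero, and the factor has modulus at least $c\tau^R$. The second factor is treated in the same way. This proves i) for large $K$.

For ii), the first coordinate of $\xi+k\alpha+a$ is within $1/n$ of a zero of $f$. The response there is $O(1/n)=O(M^{-3K})$. The primed family is symmetric.

**Computation.**

After enlarging $M_0$ and decreasing $c$, all required inequalities hold with a factor of two to spare. Test all $n^8$ quadruples in parallel, evaluating the $O(M^4)$ conditions to $O(\log n)$ bits. Select the first quadruple for which all are certified. ■

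### A.3. Proof of Proposition 3

*Proof:* *Step 1: equidistribution.* Suppose that $\omega_\kappa\in\Lambda^\perp$ and $\|\kappa\|_\infty\le M$. The frequency indexed by $2\kappa+(0,0,1,0)$ equals $\xi$ modulo $\Lambda^\perp$. By i) and ii) of Proposition 2, this index belongs to $\mathcal K$. Its third entry is odd, so $k'=l'=0$. Using $2\kappa+(0,0,0,1)$ in the same way gives $k=l=0$.

Consequently, averaging over the points $\Phi(p)$ integrates exactly every trigonometric polynomial of degree at most $M$ in each variable. Apply this to translates of $\mathcal F$ and of $\mathcal F(\zeta)(1-\cos2\pi\zeta_j)$, whose integrals are $1$ and $1/M$. With the Cauchy–Schwarz inequality, we obtain

$$\operatorname{avg}_p\mathcal F(\zeta-\Phi(p))=1,\qquad\operatorname{avg}_p\mathcal F(\zeta-\Phi(p))\operatorname{dist}(\zeta,\Phi(p))\le CM^{-1/2}. \tag{15}$$

*Step 2: a comparison image.* Let $P_M(u)=\sum_{|k|<M}P_k\,e(ku)$ be the Fejér mean of $P$. It is bounded by 5 and lies within $C\ell M^{-1/2}$ of $P$. Define $P'_M$ likewise. For all pixels $p$, put

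$$v^*_p=\operatorname{Re}\sum_{|k|<M}\left[\frac{P_k\,e((\xi+k\alpha+a)\cdot p)}{\hat\psi(-\xi-k\alpha-a)}+\frac{P'_k\,e((\xi'+k\alpha'+a')\cdot p)}{\hat\psi(-\xi'-k\alpha'-a')}\right].$$

By (6), a large enough $C_0$ ensures that, at every sensor,

$$(S\mathbf v^*)(p)=\operatorname{Re}\big[P_M(\alpha\cdot p)e(\xi\cdot p)+P'_M(\alpha'\cdot p)e(\xi'\cdot p)\big]\ge b(p).$$

Since $|k\alpha|,|k\alpha'|\le1/M$, replacing each denominator by its value at $k=0$ changes each of the $O(M)$ terms by $O(1/M)$. The resulting sum is bounded, because $P_M$ and $P'_M$ are. Thus $\mathbf v^*$ and $b$ are bounded by a constant, which we take as $B_0$. Proposition 1 gives $\Pi(\mathbf v^*)=0$.

Within each family the frequencies are distinct, since $0<|\alpha|,|\alpha'|\le M^{-2}$. Parseval's identity and ii) give $\|\mathbf H\mathbf v^*\|_{\rm rms}\le C\delta$.

*Step 3: approximate minimizers.* Replacing $\mathbf y$ by $\mathbf y'$ adds a constant and $-\langle\mathbf y'-\mathbf y,\mathbf H\mathbf v\rangle$ to (3). Comparison with $\mathbf v^*$ yields

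$$\tfrac12\|\mathbf H\mathbf v\|_2^2-\delta\sqrt N\,\|\mathbf H\mathbf v\|_2+\Pi(\mathbf v)\le C\delta^2N .$$

Using (4), we conclude that

$$\|\mathbf H\mathbf v\|_{\rm rms}\le C\delta,\qquad\operatorname{avg}_p\big(b(p)-(S\mathbf v)(p)\big)_+\le C\delta^2. \tag{16}$$

The coefficient of $e(\kappa\cdot\zeta)$ in $\mathcal T\mathbf v$ is (2), evaluated at $\omega_\kappa$, times a number in $[0,1]$. By (16), $|\hat h(\omega)\tilde v(\omega)|\le C\delta$ at every frequency. For $\kappa\notin\mathcal K$, property i) therefore bounds this coefficient by $C\delta M^K=CM^{-5}$.

There are $O(M^4)$ such terms. Deleting them leaves a real beam field $F$ within $C/M$ of $\mathcal T\mathbf v$. Finally, (15), (16), and $0\le\mathcal F\le M^4$ give

$$(\mathcal T\mathbf v)(\zeta)\ge\operatorname{avg}_p\,b(p)\,\mathcal F(\zeta-\Phi(p))-CM^4\delta^2\ge\bar b(\zeta)-C\ell M^{-1/2}.$$

The same bound holds for $F$, with a larger constant. ■

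### A.4. Proof of Proposition 4

*Proof:* The functions $F_{\mathbf z}$ are bounded by 5 and $Cm$-Lipschitz, and hence so is their minimum.

Let $\mathbf z\in[-1,1]^m$ solve (7). The part of the $i$-th bracket in (8) that does not depend on $\phi$ is

$$\tfrac13\Big(c_i-\sum_r\epsilon_{ir}z_{j(i,r)}\Big)\le0 .$$

Deleting these parts can only increase $F_{\mathbf z}$, and leaves only first harmonics in the phases. This gives (6), with $|P|\le2$, $|P'|\le1$, and Lipschitz constants $O(m)$.

Now fix $i,r$, and let $j=j(i,r)$. Put $\phi_0=0$ if $\epsilon_{ir}=1$, and $\phi_0=\frac12$ otherwise. At the point $(u_i,u_j,\frac r3,\phi_0)$, the two terms containing $z_j$ cancel, so $F_{\mathbf z}=c_i/3$ for every $\mathbf z$. The first identity in (5) gives

$$A(u_i,\tfrac r3)+\epsilon_{ir}A'(u_j,0)\ge c_i/3-\eta. \tag{17}$$

Sum over $r$. The second identity in (5) removes $A$, which proves a).

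If $j=1$, use instead the points $(u_i,u',\frac r3,\phi_0+\phi')$ with $0\le u'\le\frac12$ and $|\phi'|\le\frac1{50}$. There,

$$F_{\mathbf z}=c_i/3-\epsilon_{ir}z_1(1-\cos2\pi\phi')\ge c_i/3-0.01$$

for all $\mathbf z\in[-1,1]^m$. Averaging gives (17) with an extra error $0.01$, and with the mean of $A'$ in place of $A'(u_1,0)$. That mean equals the mean of $F$ over $\mathcal B$, because $A$ has zero mean. Summing over $r$ proves b). ■

### A.5. Proof of Proposition 5

*Proof:* We use the following result of [18]. Every language in P has a public-coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose verifier runs in polynomial time and logarithmic space. In this model, coins and prover messages are read once, and anything remembered counts toward the space.

Apply this to $\mathcal L$ and to its complement. With a time counter included, the verifier configurations on input $X$ form an acyclic graph of polynomial size, constructible in logarithmic space. Each nonterminal node $\nu$ has two successors $\nu_1,\nu_2$, possibly equal. The successor is chosen by a fair coin or by the prover.

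The optimal acceptance probability $V(\nu)$ is $0$ or $1$ at a terminal node. It is the average of the successors' values at a coin node, and their maximum at a prover node. Let $\nu_+,\nu_-$ be the two initial nodes. If $X\in\mathcal L$, then $V(\nu_+)=1$ and $V(\nu_-)\le\frac12$. Otherwise, the roles are reversed.

Introduce unknowns $z_\nu,z'_\nu$, an output $z_1$, and the inequalities

$$\begin{aligned}
z'_\nu+z'_\nu-z_\nu&\ge0&&\text{(all nodes)},\\
z_\nu+z_\nu+z_\nu&\ge3V(\nu)&&\text{(terminal nodes)},\\
z_\nu-z'_{\nu_1}-z'_{\nu_2}&\ge0&&\text{(coin nodes)},\\
z_\nu-z'_{\nu_j}-z'_{\nu_j}&\ge0&&\text{(prover nodes, }j=1,2),\\
z_1-z'_{\nu_+}-z'_{\nu_+}&\ge0,\\
-z_1-z'_{\nu_-}-z'_{\nu_-}&\ge-\tfrac32 .
\end{aligned}$$

Pad with unused unknowns or repeated inequalities so that both counts equal $m$. A solution in the cube is $z_\nu=V(\nu)$, $z'_\nu=V(\nu)/2$, $z_1=V(\nu_+)$.

For an approximate solution, induction on the height $k$ of a node gives $z_\nu\ge V(\nu)-(2k+1)\eta$. Hence $2z'_\nu\ge V(\nu)-2m\eta$ at every node. The last two inequalities then give

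$$V(\nu_+)-0.01-4m\eta\ \le\ z_1\ \le\ \tfrac32-V(\nu_-)+0.01+4m\eta ,$$

which proves the claim. ■

### A.6. Proof of Theorem 1

*Proof:* Given $X$, construct the system of Proposition 5 and the function (9). Take $M=C_1m^4$, with $C_1$ a large integer constant, and $\delta=M^{-K-5}$. Let $n$ be the smallest power of two with

$$n\ge\max(2q_2,M^{3K}),\qquad N^{-\gamma}\le\delta^2/2 .$$

Thus $N$ is polynomial in the length of $X$.

Find the frequencies of Proposition 2, and form the data of Proposition 3 by (10). Round to multiples of $1/N$, with error at most $1/N$ per pixel. These formulas involve polynomially many elementary function evaluations to $O(\log N)$ bits, followed by sums, so the construction is in NC. The bound $B$ does not depend on $X$, $\mathcal L$, or $\gamma$.

Rounding and the permitted perturbation together have RMS size at most $\delta$. Also, $N^{1-\gamma}\le\delta^2N$. Proposition 3 therefore applies to every solution $\mathbf x=\mathbf x^\circ+\mathbf v$ of (T2), including every exact minimizer.

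Let $J(\mathbf x)$ be the mean of $\mathcal T\mathbf v$ over $\mathcal B$. Propositions 3–5 show that $J(\mathbf x)\ge0.99-Cm^2M^{-1/2}$ if $X\in\mathcal L$, and $J(\mathbf x)\le0.51+Cm^2M^{-1/2}$ otherwise. For large $C_1$,

$$J(\mathbf x)\ge0.95\ \text{ if }X\in\mathcal L,\qquad J(\mathbf x)\le0.55\ \text{ if }X\notin\mathcal L. \tag{18}$$

Explicitly,

$$J(\mathbf x)=\operatorname{avg}_p\,g(p)\,\big(S(\mathbf x-\mathbf x^\circ)\big)(p),\qquad g(p)=50\int_{\mathcal B}\mathcal F(\zeta-\Phi(p))\,d\zeta\in[0,50].$$

The sensors have disjoint supports and a fixed density. Hence

$$|J(\mathbf x)-J(\mathbf x')|\le C_2\|\mathbf x-\mathbf x'\|_{\rm rms},$$

with $C_2$ independent of $m$ and $n$. Put $\varepsilon_0=1/(10C_2)$. By (18), every solution of (T1) has $J\ge0.85$ if $X\in\mathcal L$, and $J\le0.65$ otherwise.

For either task, membership is thus decided by computing $J$ to within $0.05$ and comparing it with $3/4$. This is an NC computation. The weights $g(p)$ are explicit trigonometric sums. The readings of a valid output are polynomially bounded, because $\min L_{\mathbf y}\le L_{\mathbf y}(\mathbf 0)=O(N)$. So $O(\log N)$ bits of each weight suffice. The fixed algebraic taps can be computed to any polynomial number of bits in NC by Newton's method. ■

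### A.7. Proofs of Corollaries 1 and 2

*Proof:* Composing polylogarithmically many circuits of polynomial size and polylogarithmic depth gives another such circuit. Together with Theorem 1, this proves Corollary 1.

For Corollary 2a), soft thresholding is nonexpansive, and

$$\|\mathbf I-\mathbf W^T\mathbf H^T\mathbf H\mathbf W\|_2\le1-(\min\hat h)^2<1 .$$

So the IST map is a contraction, uniformly in $N$. The minimizer $\hat{\mathbf x}$ satisfies $\|\mathbf y-\mathbf H\hat{\mathbf x}\|_2\le\|\mathbf y\|_2$. The initial RMS error is therefore at most $2\|\mathbf y\|_{\rm rms}/\min\hat h$.

For part b), the zero set of $\hat h$ disconnects the torus, so it is infinite. In the coordinates $\cos2\pi\omega_j,\sin2\pi\omega_j$, it is a proper real algebraic subset of the torus. It thus has dimension one and contains a real-analytic arc. By hypothesis this arc is not straight, so the blur is severe. ■
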